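# Sharp Worst-case Constants for Restricted Low-rank Approximation with Random Singular Vectors and Power Iterations

Claude

*Autonomous unpublished manuscript*

## Notations

A Gaussian vector or matrix has independent $\mathcal N(0,1)$ entries. For a nonempty compact set $\mathcal C\subset\mathbb R^d$ and a Gaussian vector $g$, we put $w(\mathcal C)=\mathbb E\sup_{x\in\mathcal C}\langle g,x\rangle$ and $\mathrm{rad}(\mathcal C)=\sup_{x\in\mathcal C}\|x\|_2$. The letters $c,c_0$ stand for positive universal constants, which may change between occurrences.

We write $\mathbb S$ for the unit sphere of $\mathbb R^d$ and $\rho$ for the geodesic distance between points or sets. The point $\theta$ is uniform on $\mathbb S$, and $\Omega$ is a uniform $d\times d$ orthogonal matrix. Every 1-Lipschitz function $\varphi$ on $\mathbb S$ satisfies [15, Theorem 5.1.4]
$$\mathbb E\,e^{\lambda(\varphi(\theta)-\mathbb E\varphi(\theta))}\leqslant e^{c_0\lambda^2/d},\qquad\lambda\in\mathbb R.\tag{1}$$

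## Problem statement

Let $A=UDV^\top\in\mathbb R^{n\times d}$ have fixed singular values $\sigma_1\geqslant\dots\geqslant\sigma_r>0$. **Throughout, $V$ is uniform among $d\times r$ matrices with orthonormal columns**, and $S\in\mathbb R^{d\times m}$ is an independent Gaussian matrix. After $q\geqslant0$ power iterations, the error of the randomized range finder on a set $\mathcal C$ is
$$\sigma_{\mathcal C,q}=\sup_{x\in\mathcal C}\big\|(I-P_{(AA^\top)^qAS})Ax\big\|_2,$$
where $P_Y$ is the orthogonal projector onto the range of $Y$. We set $s=2q+1$.

For $q=0$ and $m=2k+1$, Lacotte [10, Theorem 2] gives the high-probability bound
$$\sigma_{\mathcal C,0}\lesssim\frac1{1-2\sqrt{(r-k)/d}}\cdot\frac{w(\mathcal C)+\mathrm{rad}(\mathcal C)\sqrt k}{\sqrt d}\Bigg(\sigma_{k+1}+\sqrt{\frac1k\sum_{j>k}\sigma_j^2}\Bigg).\tag{2}$$
We look for the best bound, leading constant included, that depends on $\mathcal C$ only through its radius and width. For $0<\ell\leqslant d$, let $\mathfrak C_\ell$ be the class of compact sets with $\mathrm{rad}(\mathcal C)\leqslant1$ and $w(\mathcal C)^2\leqslant\ell$.

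**Example 1.** Let $\alpha=\arcsin\sqrt{\ell/d}$. The cap $\mathcal K_\ell=\{x\in\mathbb S:x_1\geqslant\cos\alpha\}$ belongs to $\mathfrak C_\ell$. Indeed, its support function at $\theta$ is $\sin\min\{\alpha+\zeta,\pi/2\}$, where $\zeta=\arcsin\theta_1$ has a symmetric law. The average of the values at $\pm\zeta$ equals $\sin\alpha\cos\zeta$ while $\alpha+|\zeta|\leqslant\pi/2$, and decreases afterwards. Hence $w(\mathcal K_\ell)\leqslant\sqrt d\sin\alpha$. $\square$

The answer is a minimization in two scalars. Given a real $m\geqslant0$, call a pair $y>0$, $\tau\geqslant0$ *$m$-admissible* if
$$a_j:=1-y\sigma_j^2+\tau\sigma_j^{2s}>0\ \text{ for all }j,\qquad\sum_{j=1}^r\frac{\tau\sigma_j^{2s}}{a_j}\leqslant m.\tag{3}$$
With $B_{y,\tau}=\mathrm{diag}(\sigma_j^2/a_j)$, define
$$\Psi_q(m,\ell)^2=\inf_{(y,\tau)\ m\text{-admissible}}F(y,\operatorname{tr}B_{y,\tau}),\qquad F(y,T)=\frac{T+\ell/y}{d+yT}.\tag{4}$$
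This quantity is nonincreasing in $m$. We prove the following.

- For $m,\ell$ large in terms of $\varepsilon$ and $r>(1+\varepsilon)m$, the typical error on the worst set in $\mathfrak C_\ell$ is $\Psi_q(m,\ell)$, up to factors $1\pm\varepsilon$ in the value and in $m$. This holds uniformly in the spectrum, in $q$ and in $d$, and the cap attains it (Theorems 1 and 2).
- In (2), the first factor and the term $\sigma_{k+1}$ can be deleted. As $k\to\infty$, the best constants in front of $w(\mathcal C)$ and $\mathrm{rad}(\mathcal C)\sqrt k$ are $1+\sqrt2$ and $\sqrt2$ (Theorem 3).
- For $1\ll k\ll\ell\ll d$ and proportional oversampling, we find the worst ratio to the truncated SVD, with its constant, for $1\leqslant q\ll\log(\ell/k)$. The number of iterations needed for a bounded ratio is of order $\log(\ell/k)$ (Theorem 4).

These statements concern the worst set of a given width, and an individual set may have a smaller error. The perturbation of $m$ can matter for rapidly decaying spectra.

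Width bounds of the type (2) appear, up to constant factors, in [10, 11]. For the Euclidean ball, the classical upper bounds are in [8], and the worst spectrum for $q=0$ is identified in [16]. In that case the error is the radius of a random section of an ellipsoid, whose order is studied in [7, 9]. Sharp constants for the Frobenius error are obtained in [1, 4, 5], and the sum in (3) extends the implicit ridge equation of [4]. To our knowledge, these works do not determine the leading constant at intermediate widths, even for $q=0$.

## Analysis

As in [10], the matrix $G=V^\top S$ is Gaussian and independent of $V$. Realize $V^\top$ as the first $r$ rows of $\Omega$. Let the columns of $N$ be an orthonormal basis of $\ker(G^\top D^s)$, and put $M=N^\top[D\ \ 0]$ and $R=M^\top M$. Then $M$ is independent of $\Omega$, and
$$\sigma_{\mathcal C,q}=\sup_{x\in\mathcal C}\|M\Omega x\|_2.$$

This section treats the cap. Take $\theta=\Omega e_1$, and let $h$ consist of the first $r$ coordinates of $\sqrt d\,\theta$. Define the nondecreasing function
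$$\widehat T(y)=d\,\theta^\top R(I-yR)^{-1}\theta\ \text{ if }y\|R\|_2<1,\qquad\widehat T(y)=\infty\ \text{ otherwise}.$$
For $t\in(0,\infty]$, let
$$Q_{y,t}=D^{-s}\big(I-yD^2-t^{-1}Dhh^\top D\big)D^{-s}.$$

**Lemma 1.** *We have $\sigma_{\mathcal K_\ell,q}^2=\inf\{F(y,\widehat T(y)):y>0,\ \widehat T(y)<\infty\}$. Moreover, $\widehat T(y)<t$ if and only if $Q_{y,t}$ is positive definite on $\ker G^\top$.*

*Proof.* By the symmetry $x\mapsto-x$, the squared error is the maximum of $x^\top Rx$ over unit vectors with $x^\top(\theta\theta^\top-\cos^2\!\alpha\,I)x\geqslant0$. The S-lemma [12] says that if a quadratic form $Q_1$ is nonnegative wherever $Q_2$ is, and $Q_2$ is somewhere positive, then $Q_1\succeq\nu Q_2$ for some $\nu\geqslant0$. The maximum therefore equals
$$\inf\{y^{-1}-\nu\cos^2\alpha:\ y>0,\ \nu\geqslant0,\ R+\nu\theta\theta^\top\prec y^{-1}I\}.$$
The last constraint means that $y\|R\|_2<1$ and $\nu y(1+y\widehat T(y)/d)<1$. Optimizing over $\nu$ gives the first claim.

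Since $R(I-yR)^{-1}=M^\top(I-yMM^\top)^{-1}M$, the inequality $\widehat T(y)<t$ is equivalent to $N^\top(I-yD^2-t^{-1}Dhh^\top D)N\succ0$. The columns of $D^sN$ span $\ker G^\top$, which gives the second claim. $\square$

We thus need to know how many random linear constraints make a quadratic form definite. For a symmetric matrix $Q$, set
$$\delta(Q)=\inf\{\tau\operatorname{tr}(Q+\tau I)^{-1}:\ \tau\geqslant0,\ Q+\tau I\succ0\}.$$
This is nonincreasing in the semidefinite order, and it vanishes when $Q\succ0$.

**Lemma 2.** *Let $Q$ be a fixed symmetric $r\times r$ matrix, let $0<\varepsilon<1$, and assume $\varepsilon^3m\geqslant c_0$.*

*(a) If $\delta(Q)\leqslant(1-\varepsilon)m$, then $Q$ is positive definite on $\ker G^\top$ with probability at least $1-e^{-c\varepsilon^2m}$.*

*(b) If $\delta(Q)\geqslant(1+\varepsilon)m$, then this probability is at most $c_0/(\varepsilon^2m)$.*

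Part (a) follows from Gordon's theorem [6]. Its converse for convex cones [2] does not apply to the cone $\{x^\top Qx\leqslant0\}$. For (b), we impose the constraints one at a time. The idea of following a resolvent trace through rank-one updates comes from [3, 13].

*Proof.* (a) Let $Y$ be the set of unit vectors with $x^\top Qx\leqslant0$, which we may assume nonempty. If $x\in Y$ and $Q+\tau I\succ0$, then $\langle g,x\rangle^2\leqslant\tau\,g^\top(Q+\tau I)^{-1}g$ by Cauchy–Schwarz. So $w(Y)^2\leqslant\delta(Q)$. Gordon's inequality $\mathbb E\min_{x\in Y}\|G^\top x\|_2\geqslant\sqrt{m-1}-w(Y)$ and Gaussian concentration give (a).

(b) Consider a form $Q$, in any dimension, with $\delta=\delta(Q)\geqslant1$. Let $Q'$ be its restriction to $g^\perp$, with $g$ Gaussian, and let $Z=(\delta-\delta(Q'))_+$. We claim that
$$\mathbb EZ\leqslant1+c_0\delta^{-1/2},\qquad\mathbb EZ^2\leqslant c_0.\tag{5}$$

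*Reduction.* If $Q\succeq0$, then $\delta=\dim\ker Q$ and $Z\leqslant1$. If $\operatorname{tr}Q\leqslant0$, Jensen's inequality shows that $\delta$ equals the dimension. Replacing $Q$ by its traceless part $Q_0\succeq Q$ then preserves $\delta$ and can only increase $Z$. If $Q_0\neq0$, Jensen's inequality also gives $\delta(Q_0+\eta I)\to\delta$ as $\eta\downarrow0$, because the allowed values of $\tau$ stay away from zero. By monotonicity, it suffices to treat forms with positive trace and a negative eigenvalue.

For such a form, the infimum defining $\delta$ is attained at an interior point, which we scale to $\tau=1$. Diagonalize $B=(Q+I)^{-1}=\mathrm{diag}(b_i)$. Stationarity gives
$$\sum b_i=\sum b_i^2=\delta,\qquad\text{and so }0<b_i\leqslant\sqrt\delta.$$

*A dual bound.* If $z_i\in g^\perp$ satisfy $\sum z_i^\top Qz_i=0$, then
$$\delta(Q')\geqslant\sum_i\big(2\langle z_i,e_i\rangle-\|z_i\|_2^2\big).\tag{6}$$
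To see this, take $\tau>0$ with $J=I+Q'/\tau\succ0$. Sum the inequalities $2\langle z_i,e_i\rangle-z_i^\top Jz_i\leqslant\bar e_i^\top J^{-1}\bar e_i$, where $\bar e_i$ is the projection of $e_i$ onto $g^\perp$.

*Choice of the vectors.* Put $m_j=g^\top B^jg$ for $j=1,2$, and $B'=B-Bgg^\top B/m_1$. The columns $u_i$ of $B'$ lie in $g^\perp$. With the probability weights $\pi_i=b_ig_i^2/m_1$, set $\xi=\sum\pi_i(b_i-1)=m_2/m_1-1$. From $B'B^{-1}B'=B'$ we get
$$v_i:=u_i^\top Qu_i=B'_{ii}-\|u_i\|_2^2=b_i(1-b_i)+r_i,\qquad r_i=\pi_ib_i\big(2(b_i-1)-\xi\big).$$
Let $a=\sum b_i|b_i^2-1|>0$ and $\chi=a^{-1}\sum b_i|b_i^2-1|g_i^2$. Each of $|b-1|$, $b|b-1|$ and $(b-1)^2$ is at most $|b^2-1|$ for $b>0$. Therefore
$$\sum|r_i|\leqslant2\sum\pi_ib_i|b_i-1|+|\xi|+\xi^2\leqslant4a\chi/m_1.$$

Work on the event $\mathcal G=\{m_1\geqslant\delta/2,\ \chi\leqslant\sqrt\delta/32\}$. Let $\omega_i=(1+b_i)\operatorname{sign}(1-b_i)$, so that $|\omega_i|\leqslant2\sqrt\delta$. Then
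$$\Big|\sum v_i\Big|\leqslant\frac{8a\chi}\delta,\qquad\sum\omega_iv_i\geqslant a-\frac{16a\chi}{\sqrt\delta}\geqslant\frac a2.$$
Thus $\eta=-\sum v_i/\sum\omega_iv_i$ satisfies $|\eta|\leqslant16\chi/\delta$ and $|\eta\omega_i|\leqslant1$. With $\lambda_i=\sqrt{1+\eta\omega_i}$ we have $\sum\lambda_i^2v_i=0$, so (6) applies to $z_i=\lambda_iu_i$. It yields
$$\delta(Q')\geqslant\operatorname{tr}B'-\sum(\lambda_i-1)^2B'_{ii}\geqslant\delta-\frac{m_2}{m_1}-\eta^2\sum b_i(1+b_i)^2.$$
The last sum is at most $4\delta^{3/2}$. Hence $Z\leqslant m_2/m_1+c_0\chi^2\delta^{-1/2}$ on $\mathcal G$.

*Moments.* Both $\chi$ and $m_2/\delta$ are convex combinations of the $g_i^2$, so they have mean one and bounded fourth moments. Also, $\mathbb E(m_1-\delta)^4\leqslant c_0\delta^2$. It follows that $\mathbb P(\mathcal G^c)\leqslant c_0\delta^{-2}$. We always have $Z\leqslant\delta$, and on $\mathcal G$,
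$$\frac{m_2}{m_1}\leqslant\frac{m_2}\delta\min\Big\{2,\ 1+\frac{2|m_1-\delta|}\delta\Big\}.$$
Cauchy–Schwarz now gives (5).

*Iteration.* Restrict $Q$ successively to the hyperplanes orthogonal to the columns of $G$, and stop if $\delta$ falls below $\varepsilon m/2$. By (5), each loss up to that time has conditional mean at most $1+\varepsilon/4$ and conditional variance at most $c_0$. If the final form is positive definite, these losses add up to more than $(1+\varepsilon/2)m$. Their martingale part then exceeds $\varepsilon m/4$, and Chebyshev's inequality proves (b). $\square$

We now combine the two lemmas. Put $m_0=\min\{m,\ell\}$ if $m\geqslant1$, and $m_0=\ell$ if $m=0$. Fix $0<\varepsilon\leqslant1/4$, with $\varepsilon^3m_0$ larger than a suitable universal constant. When $m=0$, only $\tau=0$ is admissible, and $\widehat T(y)=h^\top B_{y,0}h$ for $y<\sigma_1^{-2}$. In that case the conclusions drawn from Lemma 2 below hold almost surely.

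The function $F$ is nondecreasing in $T$ and decreasing in $y$, and
$$\frac\ell{dy}\leqslant F(y,T)\leqslant\frac1y,\qquad F(y/\lambda,\lambda T)=\lambda F(y,T).\tag{7}$$
We also note that
$$Q_{y,t}+\tau I\succ0\iff\text{all }a_j>0\ \text{ and }\ h^\top B_{y,\tau}h<t.\tag{8}$$

*Moving away from the poles.* Let $(y,\tau)$ be admissible, and let $y'=(1-\varepsilon)y$. The pair $(y',\tau)$ has denominators
$$a_j'=a_j+\varepsilon y\sigma_j^2=(1-\varepsilon)a_j+\varepsilon(1+\tau\sigma_j^{2s}).$$
So it is admissible too, with $\|B_{y',\tau}\|_2\leqslant1/(\varepsilon y')$ and $\tau\sigma_j^{2s}/a_j'\leqslant1/\varepsilon$. Write $T'=\operatorname{tr}B_{y',\tau}$. By (1), the norm $\|B_{y',\tau}^{1/2}h\|_2$ is within $\frac\varepsilon2\sqrt{\ell/y'}$ of $\sqrt{T'}$ with probability at least $1-2e^{-c\varepsilon^3\ell}$. On this event $|h^\top B_{y',\tau}h-T'|\leqslant\varepsilon(T'+\ell/y')$, and hence
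$$(1-\varepsilon)F(y',T')\leqslant F(y',h^\top B_{y',\tau}h)\leqslant(1+\varepsilon)F(y',T').\tag{9}$$

*Upper bound.* Take a $(1-\varepsilon)m$-admissible pair and set $t=(1+\varepsilon)h^\top B_{y',\tau}h$. Let $W=\mathrm{diag}(\sigma_j^{2s}/a_j')$ and $z=D^{1-s}h$, so that $t=(1+\varepsilon)z^\top Wz$. By (8) and the Sherman–Morrison formula,
$$\delta(Q_{y',t})\leqslant\tau\operatorname{tr}W+\frac{\tau z^\top W^2z}{\varepsilon\,z^\top Wz}\leqslant(1-\varepsilon)m+\varepsilon^{-2}.$$
Lemma 2(a), applied with $\varepsilon/2$ and conditionally on $h$, gives $\widehat T(y')<t$. By Lemma 1, (7) and (9), with probability at least $1-c_0e^{-c\varepsilon^3m_0}$,
$$\sigma^2_{\mathcal K_\ell,q}\leqslant F(y',t)\leqslant\frac{(1+\varepsilon)^2}{1-\varepsilon}F(y,\operatorname{tr}B_{y,\tau}).$$
The probability bound does not depend on the pair, so we may pass to the infimum.

*Lower bound at a fixed $y$.* Assume $m_+=(1+\varepsilon)m<r$. We may suppose $\Psi_q(m_+,\ell)>0$, and we scale $A$ so that it equals one. We claim that, for each fixed $y>0$, with probability at least $1-c_0/(\varepsilon^3m_0)$,
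$$\widehat T(y)=\infty\qquad\text{or}\qquad F(y,\widehat T(y))\geqslant(1-\varepsilon)^2.\tag{10}$$
If no pair $(y,\tau)$ is $m_+$-admissible, then $\delta(Q_{y,\infty})\geqslant m_+$, and Lemma 2(b) gives the first alternative.

Otherwise there is a largest admissible $\tau$, since the sum in (3) tends to $r$ as $\tau\to\infty$. Put $t=h^\top B_{y,\tau}h$. Suppose that some $\tilde\tau$ certified $\delta(Q_{y,t})<m_+$. As $Q_{y,\infty}\succeq Q_{y,t}$, the pair $(y,\tilde\tau)$ would be admissible. Then $\tilde\tau\leqslant\tau$ and $h^\top B_{y,\tilde\tau}h\geqslant t$, contradicting (8). So Lemma 2(b) applies, and gives $\widehat T(y)\geqslant t\geqslant h^\top B_{y',\tau}h$. By (7) and (9),
$$F(y,\widehat T(y))\geqslant(1-\varepsilon)F(y',h^\top B_{y',\tau}h)\geqslant(1-\varepsilon)^2F(y',T')\geqslant(1-\varepsilon)^2.$$

*Lower bound at all $y$.* Put $\omega=\ell/d$. By a union bound, we may impose (10) at $y=2$ and at the points $j\varepsilon$ and $\omega/(j\varepsilon)$, for $1\leqslant j\leqslant\lceil2/\varepsilon\rceil$. By (7), this forces $\widehat T(y)=\infty$ for $y\geqslant2$, while $F(y,\cdot)\geqslant1$ for $y\leqslant\omega$.

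Let $\omega<y<2$ with $\widehat T(y)<\infty$, and let $y_0$ be the largest grid point not exceeding $y$. Then $y\leqslant y_0+\varepsilon$ and $\omega/y\geqslant\omega/y_0-\varepsilon$. Set $x=\widehat T(y_0)/d$ and $v=x+\omega/y_0$. Inequality (10) says that $v\geqslant(1-\varepsilon)^2(1+y_0x)$. Since also $x\leqslant v$,
$$F(y,\widehat T(y))\geqslant\frac{v-\varepsilon}{1+y_0x+\varepsilon x}\geqslant\frac{(1-\varepsilon)^2-\varepsilon}{1+\varepsilon}\geqslant1-4\varepsilon.$$

Applying Lemma 1 and dividing $\varepsilon$ by a constant, we arrive at the following statement. It is vacuous when $\varepsilon^3m_0$ is small.

**Theorem 1.** *Let $q,m\geqslant0$ be integers, $0<\ell\leqslant d$ and $0<\varepsilon<1$. With probability at least $1-c_0e^{-c\varepsilon^3m_0}$,*
$$\sigma_{\mathcal K_\ell,q}\leqslant(1+\varepsilon)\,\Psi_q\big((1-\varepsilon)m,\ell\big).$$
*If $(1+\varepsilon)m<r$, then with probability at least $1-c_0/(\varepsilon^4m_0)$,*
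$$\sigma_{\mathcal K_\ell,q}\geqslant(1-\varepsilon)\,\Psi_q\big((1+\varepsilon)m,\ell\big).$$

## Arbitrary constraint set $\mathcal C$

We next show that no set of the same width is appreciably worse than the cap. Replacing $V$ by a Gaussian matrix, as in [10, 14], loses a constant factor when $r$ is proportional to $d$. We use instead the following auxiliary inequality, in the spirit of the escape theorems of [2, 6]. Its proof combines the Slepian–Gordon comparison of mixed derivatives with the classical conformal vector fields of the Lorentzian cylinder $\mathbb S\times\mathbb R$.

**Lemma 3.** *For $d\geqslant2$, nonempty compact sets $X,Y\subset\mathbb S$ and $\lambda>0$,*
$$\mathbb Ee^{-\lambda\rho(\Omega X,Y)}\;\mathbb Ee^{-\lambda\rho(\theta,e_1)}\leqslant\mathbb Ee^{-\lambda\rho(\theta,X)}\;\mathbb Ee^{-\lambda\rho(\theta,Y)}.$$

*Proof.* Let $\varphi$ be smooth and 1-Lipschitz on $\mathbb S$. For points $z_i=(x_i,t_i)\in\mathbb S\times\mathbb R$, $1\leqslant i\leqslant N$, set
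$$\Phi=\mathbb E\max_ie^{\lambda(t_i+\varphi(\Omega x_i))},\qquad H=\mathbb E\max_ie^{\lambda(t_i-\rho(\theta,x_i))}.$$
We prove, by induction on $N$, that
$$\Phi\leqslant c_\varphi H,\qquad c_\varphi=\mathbb Ee^{\lambda\varphi(\theta)}\big/\,\mathbb Ee^{-\lambda\rho(\theta,e_1)}.\tag{11}$$
The lemma follows by taking $t_i=0$, approximating $X$ by finite subsets, and smoothing $-\rho(\cdot,Y)$ by convolution over rotations.

For $N=1$, (11) is an equality. Write $(x,t)\preceq(x',t')$ when $\rho(x,x')\leqslant t'-t$. If $z_i\preceq z_j$ for some $i\neq j$, then $z_i$ can be dropped from both maxima, and the induction hypothesis applies. It remains to treat $\mathcal D=\{|t_i-t_j|\leqslant\rho(x_i,x_j)\text{ for all }i,j\}$.

*Vector fields.* For $1\leqslant a\leqslant d$ and $\psi\in\{0,\pi/2\}$, let $W=W_{a,\psi}$ be the field
$$\dot x=\cos(t-\psi)\big(e_a-\langle e_a,x\rangle x\big),\qquad\dot t=-\sin(t-\psi)\langle e_a,x\rangle.$$
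Let these fields move all $N$ points simultaneously, and put $L=\sum_WW^2$. Define $L_0$ in the same way from $\partial_t$ and the rotation fields of the coordinate planes. On functions of one point, both operators equal $\Delta_{\mathbb S}+\partial_t^2$. For $L$, this follows by expanding the squares: the fields $T_a=e_a-\langle e_a,x\rangle x$ satisfy $\sum T_a^2=\Delta_{\mathbb S}$ and $\sum\langle e_a,x\rangle T_a=0$, and the products $\sin(t-\psi)\cos(t-\psi)$ sum to zero.

Let $\gamma(z,z')=\cos(t-t')-\langle x,x'\rangle$ and $\omega_W(z)=\langle e_a,x\rangle\cos(t-\psi)$. Differentiation gives
$$W\gamma=-\big(\omega_W(z)+\omega_W(z')\big)\gamma,\qquad\sum_WW\omega_W=d.\tag{12}$$
So each flow preserves the relation $\gamma=0$. It also preserves the relations $z'=z$ and $z'=(-x,t+\pi)$. Therefore the set
$$\{t'-t=\rho(x,x')\}=\{\gamma=0,\ 0\leqslant t'-t\leqslant\pi\}$$
is invariant in both time directions. By continuity, each flow and its inverse preserve $\preceq$.

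*The function $H$.* We have $H=\lambda\int_Je^{\lambda t}\,dt\,d\theta$, where $J=\{z:z\preceq z_i\text{ for some }i\}$. Since the flows preserve the order, they transport $J$ along with the points. The fields are smooth and periodic in $t$, so we may change variables and differentiate twice under the integral. With $W^*$ the formal adjoint,
$$LH=\lambda\int_J\sum_W(W^*)^2e^{\lambda t}=\lambda\int_J(\Delta_{\mathbb S}+\partial_t^2)e^{\lambda t}=\lambda^2H.\tag{13}$$

*The function $\Phi$.* For $\beta>\lambda$, let $\phi=(\sum_ie^{\beta l_i})^{\lambda/\beta}$, where $l_i=t_i+\varphi(x_i)$. Its mixed derivatives $\partial_{ij}\phi$ with respect to $l_i,l_j$ are nonpositive for $i\neq j$. With $u_i=\nabla\varphi(x_i)\perp x_i$, the numbers $W_{a,\psi}l_i$ form the $d\times2$ matrix
$$E_i=\begin{bmatrix}u_i&x_i\end{bmatrix}\begin{pmatrix}\cos t_i&\sin t_i\\-\sin t_i&\cos t_i\end{pmatrix},\qquad\|E_i\|_2\leqslant1.$$
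Thus $\sum_W(Wl_i)(Wl_j)=\operatorname{tr}(E_i^\top E_j)$. The corresponding sum for $L_0$ is
$$1+\langle x_i,x_j\rangle\langle u_i,u_j\rangle-\langle x_i,u_j\rangle\langle u_i,x_j\rangle=1+\det(E_i^\top E_j).$$
The one-point terms of $L$ and $L_0$ agree, so
$$(L-L_0)\phi=-\sum_{i\neq j}\partial_{ij}\phi\,\det(I-E_i^\top E_j)\geqslant0,$$
because $E_i^\top E_j$ is a real contraction.

Apply this to $\varphi\circ\Omega$ and average over $\Omega$. The resulting function $\Phi_\beta$ satisfies $\Phi\leqslant\Phi_\beta\leqslant N^{\lambda/\beta}\Phi$. It is rotation invariant, and adding $u$ to every $t_i$ multiplies it by $e^{\lambda u}$. Hence
$$L\Phi_\beta\geqslant L_0\Phi_\beta=\lambda^2\Phi_\beta.\tag{14}$$

*Maximum principle.* On $\mathcal D$, let $b=\gamma(z_1,z_2)^{1/2}e^{\lambda(t_1+t_2)/2}$. Where $b>0$, (12) gives $L\log b=-d$ and
$$W\log b=-\frac12\sum_{i=1}^2\langle e_a,x_i\rangle\big(\cos(t_i-\psi)+\lambda\sin(t_i-\psi)\big).$$
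So $\sum_W(W\log b)^2\leqslant1+\lambda^2$, and $Lb<\lambda^2b$.

For $\eta>0$, the ratio $(\Phi_\beta-\eta b)/H$ is invariant under common shifts of the $t_i$, so it attains a maximum $\mu$ on $\mathcal D$. Suppose that all inequalities defining $\mathcal D$ with $i\neq j$ are strict at a maximizer. Then $\Phi_\beta-\eta b-\mu H$ has a local maximum there, with value zero. By (13), (14) and $Lb<\lambda^2b$, its image under $L$ is positive at that point, which is impossible.

So two of the points are comparable at the maximizer, and induction gives $\mu\leqslant N^{\lambda/\beta}c_\varphi$. Letting $\eta\to0$ and $\beta\to\infty$ proves (11). $\square$

Now let $\mathcal C\in\mathfrak C_\ell$ and $\ell'=\min\{d,(1+\varepsilon)^2\ell\}$, with $\varepsilon^2\ell$ large. We claim that, for all $u$,
$$\mathbb P(\sigma_{\mathcal C,q}\geqslant u)\leqslant\mathbb P(\sigma_{\mathcal K_{\ell'},q}\geqslant u)+e^{-c\varepsilon^2\ell}.\tag{15}$$
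If $\ell'=d$, this is clear, since the error on a hemisphere is $\|M\|_2$.

Otherwise, let $X=(\mathcal C+[-2e_1,2e_1])\cap\mathbb S$. Its convex hull contains $\mathcal C$, and $w(X)\leqslant\sqrt\ell+2$. By (1), the angle $\beta=\pi/2-\mathbb E\rho(\theta,X)$ satisfies
$$\sin\beta\leqslant\mathbb E\cos\rho(\theta,X)+c_0/\sqrt d\leqslant(\sqrt\ell+c_0)/\sqrt d.$$
The angular radius of $\mathcal K_{\ell'}$ is therefore at least $\beta+2\eta$, where $\eta=\frac\varepsilon4\sqrt{\ell/d}$. Condition on $G$, and let $Y=\{x\in\mathbb S:\|Mx\|_2\geqslant u\}$, which we may assume nonempty.

- If $\mathbb E\rho(\theta,Y)\geqslant\beta+\eta$, then Lemma 3, Jensen's inequality and (1) give $\mathbb P(\Omega X\cap Y\neq\emptyset)\leqslant\inf_{\lambda>0}e^{-\lambda\eta+2c_0\lambda^2/d}\leqslant e^{-c\varepsilon^2\ell}$.
- Otherwise, by (1), the rotated cap meets $Y$ with probability at least $1-e^{-c\varepsilon^2\ell}$.

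In both cases (15) follows. Since $\Psi_q(\cdot,\ell')\leqslant(1+\varepsilon)\Psi_q(\cdot,\ell)$, the upper bound of Theorem 1 extends to the whole class.

**Theorem 2.** *Let $q,m\geqslant0$ be integers, $0<\ell\leqslant d$ and $0<\varepsilon<1$. For every fixed $\mathcal C\in\mathfrak C_\ell$, with probability at least $1-c_0e^{-c\varepsilon^3m_0}$,*
$$\sigma_{\mathcal C,q}\leqslant(1+\varepsilon)\,\Psi_q\big((1-\varepsilon)m,\ell\big).$$

## Best constants without power iterations

For $q=0$, the denominators in (3) depend only on $z=y-\tau$. Put
$$T(z)=\sum_j\frac{\sigma_j^2}{1-z\sigma_j^2},\qquad p(z)=m+zT(z).$$
For fixed $z$, the best choice is $\tau=m/T(z)$, since $F$ decreases in $y$. Hence
$$\Psi_0(m,\ell)^2=\inf_{z<\sigma_1^{-2},\ p(z)>0}\ \frac{T(z)}{p(z)}\cdot\frac{p(z)+\ell}{p(z)+d}.\tag{16}$$

Let $1\leqslant k<r$, $p=m-k>0$ and $\Sigma=\sum_{j>k}\sigma_j^2$. For $0<u<p$, the choice $z=-u/\Sigma$ gives $T(z)\leqslant\Sigma(1+k/u)$ and $p(z)\geqslant p-u$. Therefore
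$$\frac d\Sigma\,\Psi_0(m,\ell)^2\leqslant\min_{0<u<p}\Big(1+\frac ku\Big)\Big(1+\frac\ell{p-u}\Big)=\bigg(\frac{\sqrt{k\ell}+\sqrt{m(p+\ell)}}p\bigg)^2.\tag{17}$$
The product is log-convex in $u$, and its minimizer satisfies $u/(p-u)=\sqrt{k(p+\ell)/(\ell m)}$.

The bound (17) is attained in the limit by the spectra of Witten and Candès [16]. Fix $k,m,\ell$, take $\sigma_1=\dots=\sigma_k=r$ and $\sigma_j=1$ for $j>k$, and let $r\to\infty$ with any $d\geqslant r$. By (17), near-minimizers $z$ of (16) have objective value $O(r/d)$. That value is at least $T/(m+zT+d)$, and $z<r^{-2}$, so $T(z)=O(r)$.

The inequality $T(z)\geqslant k/(r^{-2}-z)$ now bounds $-rz$ below by a positive constant, and $p(z)>0$ bounds it above. Along a subsequence with $-rz\to u$, we have $T(z)/\Sigma\to1+k/u$ and $p(z)\to p-u$. So the left side of (17) converges to the right side.

For $m=2k$, the right side of (17) is $k^{-1}$ times the square of
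$$\sqrt\ell+\sqrt{2(k+\ell)}\ \leqslant\ (1+\sqrt2)\sqrt\ell+\sqrt{2k}.$$
Changing $m$ by a factor $1+O(\varepsilon)$ changes the bound by a factor $1+O(\varepsilon)$. For an upper bound, we scale $\mathcal C$ to radius one and use Theorem 2 with $\ell=\max\{w(\mathcal C)^2,\varepsilon^2k\}$. For lower bounds, we use Theorem 1 on the spectra above, with $k\to\infty$ and $\ell/k$ fixed, either large or small. This proves the following sharp form of (2).

**Theorem 3.** *Let $1\leqslant k<r\leqslant d$, $m=2k+1$ and $0<\varepsilon<1$. For every fixed compact set $\mathcal C$, with probability at least $1-c_0e^{-c\varepsilon^5k}$,*
$$\sigma_{\mathcal C,0}\leqslant(1+\varepsilon)\,\frac{(1+\sqrt2)\,w(\mathcal C)+\sqrt2\,\mathrm{rad}(\mathcal C)\sqrt k}{\sqrt d}\sqrt{\frac1k\sum_{j>k}\sigma_j^2}.$$
*Suppose that one of the constants $1+\sqrt2$ and $\sqrt2$ is decreased, and the other is given any fixed value. Then, for small enough $\varepsilon$, the inequality fails with probability tending to one along a sequence of examples with $k\to\infty$ and $r/d\to0$.*

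## Power iterations

We finally compare $q\geqslant1$ iterations with the rank-$k$ truncated SVD $A_k$. Define the worst median errors
$$\mathcal E_q=\sup_{\mathcal C\in\mathfrak C_\ell}\operatorname{med}\sigma_{\mathcal C,q},\qquad\mathcal E_*=\sup_{\mathcal C\in\mathfrak C_\ell}\operatorname{med}\,\sup_{x\in\mathcal C}\|(A-A_k)x\|_2.$$
We work in the regime
$$k\to\infty,\quad m/k\to\mu\in(1,\infty),\quad\ell/k\to\infty,\quad\ell/d\to0,\quad1\leqslant q=O(\log(\ell/k)).\tag{18}$$
In particular, $sm/\ell\to0$. Put
$$\Delta=\sqrt m-\sqrt k,\qquad\kappa=\max_{0\leqslant u\leqslant1}u^{s-1}(1-u)=\frac{(s-1)^{s-1}}{s^s},\qquad\Lambda_*=\Big(\frac{\kappa^3\ell}{\Delta^2}\Big)^{1/s}.$$
We have $1/2\leqslant\kappa^{1/s}\leqslant1$. For $v,T>0$ and $0<x<1$, the definition of $\kappa$ gives
$$v-1\leqslant\kappa v^s,\qquad x^s\leqslant\frac{\kappa x}{1-x},\qquad T\ell^{s-1}\leqslant\kappa(T+\ell)^s.\tag{19}$$
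The first inequality is an equality at $v=s/(s-1)$.

Apply Theorems 1 and 2 to $A-A_k$, with sketch size zero. Uniformly over spectra, they give $\mathcal E_*=(1+o(1))\Psi_*$, where
$$\Psi_*^2=\inf_{0<y_*<\sigma_{k+1}^{-2}}F\Big(y_*,\ \sum_{j>k}\frac{\sigma_j^2}{1-y_*\sigma_j^2}\Big).$$
The same theorems with $\varepsilon=k^{-1/5}$ compare $\mathcal E_q$ with $\Psi_q((1\pm\varepsilon)m,\ell)$. This perturbation changes $\Lambda_*$ by a factor $1+o(1)$, so it suffices to estimate $\Psi_q^2/\Psi_*^2$.

*Upper bound.* Take any $y_*$ in the last infimum, and scale $A$ so that $y_*=1$. Write $x_j=\sigma_j^2$ and $T_*=\sum_{j>k}x_j/(1-x_j)$. Given an upper bound $\Sigma_s$ for $\sum_{j>k}x_j^s$, choose
$$\Lambda=(\kappa\Sigma_s/\Delta^2)^{1/s},\qquad y=\frac1{1+\Lambda},\qquad\tau=\frac{\kappa y^s\sqrt m}\Delta.$$
By (19) with $v=yx_j$, we have $a_j\geqslant\tau x_j^s\sqrt{k/m}>0$. So the first $k$ terms of the sum in (3) add up to at most $\sqrt{km}$. The other terms add up to at most
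$$\frac{\tau\Sigma_s}{1-y}=\sqrt m\,\Delta(1-y)^{s-1}\leqslant m-\sqrt{km}.$$
The pair is therefore admissible.

Next, let $\tilde y=y(\sqrt m/\Delta)^{1/s}\geqslant y(1+\sqrt{k/m}/s)$. Using (19) with $v=\tilde yx_j$ gives $a_j\geqslant(\tilde y-y)x_j$. So the first $k$ terms of $\operatorname{tr}B_{y,\tau}$ add up to at most $s\sqrt{km}/y=o(\ell/y)$, and
$$d\,\Psi_q^2\leqslant\sum_{j>k}\frac{x_j}{1-yx_j}+(1+o(1))\,\ell\,(1+\Lambda).\tag{20}$$

Fix $\eta>0$. If $T_*\leqslant\eta d$, take $\Sigma_s=\kappa T_*$, as (19) allows. The third inequality in (19) gives $\ell\Lambda\leqslant\Lambda_*(T_*+\ell)$. Hence
$$\Psi_q^2\leqslant(1+\eta+o(1))(1+\Lambda_*)\,F(1,T_*).$$
If $T_*>\eta d$, take $\Sigma_s=d$. Then $1/2\leqslant\Lambda\leqslant4(d/\ell)^{1/3}\Lambda_*$, and the sum in (20) is at most $3d$. Since $F(1,T_*)\geqslant\eta/(1+\eta)$,
$$\Psi_q^2\leqslant(1+1/\eta)\big(5+8(\ell/d)^{2/3}\Lambda_*\big)F(1,T_*).$$
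Now take the infimum over $y_*$. The ratio $\Psi_q^2/\Psi_*^2$ is bounded when $\Lambda_*$ is bounded. As $\eta$ is arbitrary, it is at most $(1+o(1))\Lambda_*$ when $\Lambda_*\to\infty$.

*Lower bound.* Assume $\Lambda_*\to\infty$. Let $r_0=\lceil\ell/(s-1)^2\rceil$, so that $r_0/m\to\infty$ and eventually $k+r_0\leqslant d$. Define $y_0$ by $\kappa y_0^s(r_0-m-1)=\Delta^2$. Then
$$\frac1{y_0}=(1+o(1))\frac{s^2}{(s-1)^2}\,\Lambda_*.$$
Take $k$ squared singular values equal to $s/((s-1)y_0)$, followed by $r_0$ values equal to one.

Suppose that some admissible pair has $y\geqslant y_0$. Then $(y_0,\tau)$ is admissible too. By the equality case of (19), the number $u=\kappa y_0^s/\tau$ lies in $(0,1)$, and the first $k$ terms in (3) add up to $k/(1-u)$. The other terms add up to at least $r_0\tau/(1+\tau)$. This quantity is at most $m$, so
$$\frac{r_0\tau}{1+\tau}=\tau\Big(r_0-\frac{r_0\tau}{1+\tau}\Big)\geqslant(r_0-m)\tau>\frac{\Delta^2}u.$$
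We obtain $m>k/(1-u)+\Delta^2/u\geqslant(\sqrt k+\Delta)^2=m$, a contradiction.

By (7), it follows that $d\,\Psi_q^2\geqslant\ell/y_0$. On the other hand,
$$d\,\Psi_*^2\leqslant\min_{0<y<1}\Big(\frac{r_0}{1-y}+\frac\ell y\Big)=(\sqrt{r_0}+\sqrt\ell)^2=(1+o(1))\frac{s^2\ell}{(s-1)^2}.$$
So $\Psi_q^2/\Psi_*^2\geqslant(1-o(1))\Lambda_*$, which matches the upper bound.

**Theorem 4.** *Assume (18), and let $\kappa=(2q)^{2q}/(2q+1)^{2q+1}$. If $q=o(\log(\ell/k))$, then*
$$\sup\frac{\mathcal E_q}{\mathcal E_*}=(1+o(1))\left(\frac{\kappa^{3/2}\sqrt\ell}{\sqrt m-\sqrt k}\right)^{\frac1{2q+1}}\longrightarrow\infty,$$
*where the supremum is over all spectra with $k<r\leqslant d$. If $q$ is of order $\log(\ell/k)$, the supremum stays bounded.*

For example, the worst ratio after one iteration is asymptotic to $\frac2{3\sqrt3}\big(\sqrt\ell/(\sqrt m-\sqrt k)\big)^{1/3}$. The spectral-norm bound of [8] calls for about $\log(r/k)$ iterations. Theorem 4 shows that, in the regime (18), the squared width replaces the rank in this count, and that the order $\log(\ell/k)$ cannot be lowered. For $\ell=2\log(2d)$, the class $\mathfrak C_\ell$ contains the $L_1$-ball, and $O(\log\log d)$ iterations give a bounded ratio for this class when $1\ll k\ll\log d$.
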